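# A SHORT PROOF OF THE MODIFIED BIC FOR MANY WELL-SEPARATED CHANGE-POINTS, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang and Siegmund (2012) gave a heuristic expansion, with error $o_p(m)$, of the log Bayes factor for $m\to\infty$ changes in the mean of a Gaussian sequence of length $T$ and known variance. We give an elementary proof in their Brownian setting, keeping candidate change-points at least one time unit apart. As in their paper, the jumps are bounded away from zero, the true spacings are of larger order than $(\log T)^2$, and the log likelihood ratio is of order $T$. Their consistency assumption turns out to be redundant. Two corrections are needed. Both of their formulas omit terms of size $O_p(\log T)$, which are negligible when $\log T=o(m)$. The formula for the independence prior also needs a condition that prevents a few jumps from dominating the rest; bounded jumps suffice. Examples show that neither correction can be omitted.

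*Key words and phrases:* Bayes factor, Brownian motion, change-point, model selection.

## 1. Introduction

Long sequences of measurements, such as DNA copy number profiles, often contain many abrupt changes in level. In the simplest model the observations are independent and

$$y_u\sim N(\mu_j,1)\quad\text{for }\tau_j<u\le\tau_{j+1},\quad j=0,\dots,m,\tag{1.1}$$

where $0=\tau_0<\dots<\tau_{m+1}=T$. Following Schwarz (1978), one can choose $m$ by approximating the posterior probability of each model. Zhang and Siegmund (2007) found the appropriate approximation for bounded $m$. Proposition 1 of Zhang and Siegmund (2012), henceforth ZS, lets $m$ increase and retains the terms of order $m$. That proposition is our subject.

ZS describe their derivation as heuristic. It conditions on the standardized statistics at the true change-points, expands an $m\times m$ covariance matrix by means of a three-index array of derivatives, and matches the result with $m$ Brownian motions. It gives no uniform bound for distant segmentations, and it treats only one of the two priors. Marginal likelihoods and related criteria for step functions are also studied by Lian (2008), Hannart and Naveau (2012), Du, Kao, and Kou (2016), and Grønneberg, Hermansen, and Hjort (2026), but we know of no earlier proof of the ZS expansion.

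Our proof needs neither conditioning nor a covariance expansion. We complete the square about the *true* levels, after which the independent Brownian motions appear exactly. The same identity and a count of points show that repairing $k$ misplaced change-points raises the log likelihood by much more than $k\log T$. This one inequality localizes both the maximum and the integral.

Several ingredients have precedents. The Brownian form of the likelihood for a displaced jump is classical (Ibragimov and Has'minskii (1981)). Yao and Au (1989) proved asymptotic independence of the estimated change-points for fixed $m$. Comparing a segmentation with a locally altered one is a standard way to localize least squares estimators; see Wang, Yu, and Rinaldo (2020) and Verzelen et al. (2020). The latter also use the midpoint cells employed below. Our sum over sets of defective cells is in the spirit of Peierls (1936).

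Section 2 fixes notation. Section 3 states the result and deduces it from three lemmas, which are proved in the Appendix. Section 4 shows that the corrections are needed, and Section 5 discusses discrete observations.

**Remark.** The proposition as printed in ZS does not follow from their assumptions alone. Under those assumptions we show that the $g$-prior formula holds if and only if $\log T=o(m)$. The independence-prior formula can fail even then, and we prove it under the additional condition IV below. The corrected formulas place no restriction on how slowly $m\to\infty$.

## 2. Notation

The constants in ZS refer to continuous observation of the cumulative sums. We therefore take

$$S_u=\int_0^u f(v)\,dv+W_u,\qquad 0\le u\le T,$$

where $W$ is standard Brownian motion and $f=\mu_j$ on $(\tau_j,\tau_{j+1}]$. The jumps are $\delta_i=\mu_i-\mu_{i-1}$. The parameters are nonrandom and may depend on $T$. Limits are taken as $T\to\infty$ with $m\to\infty$.

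An interval $\Delta=(u,v]$ has length $|\Delta|$, and we write $S(\Delta)=S_v-S_u$ and $W(\Delta)=W_v-W_u$. The norm of $L^2[0,T]$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$.

A candidate $\mathbf t=(t_1,\dots,t_m)$, with $t_0=0$ and $t_{m+1}=T$, has *segments* $(t_j,t_{j+1}]$ of lengths $n_j(\mathbf t)=t_{j+1}-t_j$. Put $n=\min_j n_j(\boldsymbol\tau)$ and

$$\mathcal D=\{\mathbf t\in\mathbb R^m:\ n_j(\mathbf t)\ge1,\ j=0,\dots,m\}.$$

Unit spacing is automatic for the integer candidates of ZS. In continuous time some such restriction is required, since otherwise the law of the iterated logarithm makes the likelihood unbounded. The volume is $|\mathcal D|=(T-m-1)^m/m!$, so $\log|\mathcal D|=\log\binom Tm+o(m)$ when $m=o(T)$.

## 3. Analysis of the Bayes Factor

Let $f_{\mathbf t,\mathbf b}$ be the step function with integral zero that jumps by $b_i$ at $t_i$. The log likelihood ratio against a constant mean is

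$$\ell(\mathbf t,\mathbf b)=\int f_{\mathbf t,\mathbf b}\,dS-\tfrac12\|f_{\mathbf t,\mathbf b}\|^2=\mathbf b'X(\mathbf t)-\tfrac12\mathbf b'\Sigma(\mathbf t)\mathbf b,$$

where $X_i(\mathbf t)=t_iS_T/T-S_{t_i}$ and $\Sigma_{ij}(\mathbf t)=t_i(1-t_j/T)$ for $i\le j$. This Brownian bridge covariance has determinant $T^{-1}\prod_jn_j(\mathbf t)$. Adding a constant to $f$ does not change $X$, so we may assume that $f=f_{\boldsymbol\tau,\boldsymbol\delta}$.

The maximum over $\mathbf b$ is attained at the vector $\hat{\boldsymbol\delta}(\mathbf t)$ of differences between adjacent segment means. It equals

$$\ell(\mathbf t)=\sum_\Delta\frac{S(\Delta)^2}{2|\Delta|}-\frac{S_T^2}{2T},\tag{3.1}$$

where the sum is over the segments of $\mathbf t$. We use (3.1) for any finite set of points. Let $\hat{\boldsymbol\tau}$ maximize $\ell$ on $\mathcal D$, and put $\hat{\boldsymbol\delta}=\hat{\boldsymbol\delta}(\hat{\boldsymbol\tau})$. These are the estimators used by ZS.

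The priors are also those of ZS, who adapted them from Berger, Ghosh, and Mukhopadhyay (2003). The vector $\mathbf t$ is uniform on $\mathcal D$, and independently $w$ has a fixed, positive, continuous density $g$ on $[0,\infty)$. Given these, $\mathbf b\sim N(0,(wA_{\mathbf t})^{-1})$. For the *$g$-prior* $A_{\mathbf t}=\Sigma(\mathbf t)$, and for the *independence prior* $A_{\mathbf t}$ is the identity. In both cases the Bayes factor is

$$\mathrm{BF}=\frac1{|\mathcal D|}\int_{\mathcal D}\int_{\mathbb R^m}e^{\ell(\mathbf t,\mathbf b)}\,\frac{(\det A_{\mathbf t})^{1/2}}{(2\pi)^{m/2}}\,q(\mathbf b'A_{\mathbf t}\mathbf b)\,d\mathbf b\,d\mathbf t,\tag{3.2}$$

where $q(x)=\int_0^\infty g(w)w^{m/2}e^{-wx/2}\,dw$. Let $M_m$ denote the model with $m$ changes. Its log prior odds against $M_0$ are assumed to be $o(m)$, so the log posterior odds equal $\log\mathrm{BF}+o(m)$.

The assumptions of ZS are these.

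**I.** $\min_i|\delta_i|$ is bounded away from $0$, and $n/(\log T)^2\to\infty$.

**II.** $\max_i|\hat\tau_i-\tau_i|=o_p((\log T)^2)$.

**III.** $\ell(\boldsymbol\tau)$ is stochastically of order $T$.

From III the proof uses only $\ell(\boldsymbol\tau)=O_p(T)$. For the upper bound under the independence prior we add one condition.

**IV.** The $\lfloor m/\log T\rfloor$ largest of the $\delta_i^2$ have sum $o(|\boldsymbol\delta|^2)$.

Condition IV holds if $\max_i\delta_i^2=o(\log T)\,|\boldsymbol\delta|^2/m$. Under I this includes bounded jumps.

For a two-sided Brownian motion $B$, let

$$\kappa_1=\mathrm E\sup_s\{B_s-|s|/2\},\qquad\kappa_2=\mathrm E\log\int_{-\infty}^\infty e^{B_s-|s|/2}\,ds.$$

ZS evaluate these as $3/2$ and approximately $2.27$. Writing

$$C=\ell(\hat{\boldsymbol\tau})-\frac m2-m(\kappa_1-\kappa_2)-\sum_{i=1}^m\log\hat\delta_i^2-\log|\mathcal D|,$$

their criteria are

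$$\mathrm{BIC}_1=C-\frac m2\Big\{\log\frac{2\ell(\hat{\boldsymbol\tau})}m\Big\}^+,\qquad
\mathrm{BIC}_2=C-\frac12\sum_{j=0}^m\log n_j(\hat{\boldsymbol\tau})-\frac m2\log\frac{|\hat{\boldsymbol\delta}|^2}m.$$

**Proposition 1.** *Let $m\to\infty$ and assume I and III. Then II holds, and for the $g$-prior*

$$\log\frac{\mathrm P(M_m\mid S)}{\mathrm P(M_0\mid S)}=\mathrm{BIC}_1-\log\frac{2\ell(\hat{\boldsymbol\tau})}m+o_p(m).\tag{3.3}$$

*If IV also holds, then for the independence prior*

$$\log\frac{\mathrm P(M_m\mid S)}{\mathrm P(M_0\mid S)}=\mathrm{BIC}_2+\frac12\log T-\log\frac{|\hat{\boldsymbol\delta}|^2}m+o_p(m).\tag{3.4}$$

*Without IV, (3.4) holds with $\ge$ in place of equality. When $\log T=o(m)$, the right sides reduce to $\mathrm{BIC}_1+o_p(m)$ and $\mathrm{BIC}_2+o_p(m)$, the formulas of ZS.*

We begin with three routine estimates, verified in Section A.1. First,

$$n|\boldsymbol\delta|^2/4\le\|f\|^2=O(T),\tag{3.5}$$

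so $\max_i\delta_i^2\le T$ for large $T$. Second, uniformly for $x/m$ bounded away from $0$,

$$\log q(x)=-\Big(\frac m2+1\Big)\log\frac xm-\frac m2+O(\log m).\tag{3.6}$$

Third, with probability tending to one,

$$|W(\Delta)|\le12\sqrt{\log T}\,\big(|\Delta|^{1/2}+T^{-1}\big)\quad\text{for all intervals }\Delta\subset[0,T].\tag{3.7}$$

All pathwise bounds below are asserted on the event (3.7), for large $T$. Error terms are uniform in $\mathbf t$, $\mathbf b$ and the indices.

By I we can choose $\Lambda=\Lambda_T$ with

$$\log T\ll\Lambda\ll\min\{\sqrt n,(\log T)^2\}.$$

Cut $(0,T]$ at the points $(\tau_i+\tau_{i+1})/2$, $1\le i<m$, into $m$ half-open *cells*. The $i$th cell contains $(\tau_i-n/2,\tau_i+n/2)$, and hence the *window*

$$H_i=\{u:|u-\tau_i|<\Lambda/\delta_i^2\}.$$

Let $K=H_1\times\dots\times H_m\subset\mathcal D$, and define

$$Z_i(u)=\delta_i(W_{\tau_i}-W_u)-\tfrac12\delta_i^2|u-\tau_i|,\qquad Y_i=\delta_i^2\int_{H_i}e^{Z_i(u)}\,du.$$

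The windows are disjoint. Thus the processes $Z_i(\tau_i+s/\delta_i^2)$, $|s|<\Lambda$, are independent copies of $B_s-|s|/2$. For any nonrandom $0\le\varepsilon\to0$, Chebyshev's inequality gives

$$\sum_i\sup_{H_i}Z_i=m\kappa_1+o_p(m),\qquad\sum_i\log(Y_i+\varepsilon)=m\kappa_2+o_p(m).\tag{3.8}$$

The moment bounds needed here are also in Section A.1.

**Lemma 1.** *For $\mathbf t\in K$,*

$$\ell(\mathbf t)=\ell(\boldsymbol\tau)+\sum_iZ_i(t_i)+o_p(m),\qquad\max_i|\hat\delta_i(\mathbf t)-\delta_i|=o(1).$$

Given $\mathbf t\in\mathcal D$, call a cell *good* if it contains exactly one of $t_1,\dots,t_m$ and that point lies in its window. Call it *bad* otherwise. Define the repaired vector $\mathbf t^*\in K$ by letting $t_i^*$ be the point in cell $i$ if that cell is good, and $\tau_i$ if it is bad.

**Lemma 2.** *If $\mathbf t\in\mathcal D$ has $k$ bad cells, then $\ell(\mathbf t)\le\ell(\mathbf t^*)-k\Lambda/20$.*

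The last lemma lets us take $q$ outside the integral (3.2). Put

$$x_0=\boldsymbol\delta'A_{\boldsymbol\tau}\boldsymbol\delta,\qquad\Theta=\{(\mathbf t,\mathbf b)\in\mathcal D\times\mathbb R^m:\ \ell(\mathbf t,\mathbf b)\ge\ell(\boldsymbol\tau)-2m\Lambda\}.$$

By I and (3.5), $x_0/m$ is bounded away from $0$ and $x_0=O(T)$.

**Lemma 3.** *Let $(\mathbf t,\mathbf b)\in\Theta$.*

*(i) If $\mathbf t\in K$, then $\mathbf b'A_{\mathbf t}\mathbf b=(1+o(1))x_0$.*

*(ii) For every $\mathbf t$, $\mathbf b'A_{\mathbf t}\mathbf b\ge(1-o(1))x_0$, provided IV holds in the case of the independence prior.*

**Proof of Proposition 1.** *The maximum.* Lemma 2 forces $\hat{\boldsymbol\tau}\in K$, which proves II. Lemma 1 and (3.8) then give

$$\ell(\hat{\boldsymbol\tau})=\ell(\boldsymbol\tau)+m\kappa_1+o_p(m).\tag{3.9}$$

*The integral over $\mathbf t$.* Without the factor $q$, the inner integral in (3.2) is $e^{\ell(\mathbf t)}J(\mathbf t)$, where $J(\mathbf t)=\{\det A_{\mathbf t}/\det\Sigma(\mathbf t)\}^{1/2}$. Thus $J=1$ for the $g$-prior and $J=\{T/\prod_jn_j\}^{1/2}$ for the independence prior. Set $F(E)=\int_Ee^{\ell(\mathbf t)}J(\mathbf t)\,d\mathbf t$.

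On $K$ we have $n_j(\mathbf t)/n_j(\boldsymbol\tau)\to1$, so $J(\mathbf t)=J(\boldsymbol\tau)e^{o(m)}$. By Lemma 1,

$$F(K)=e^{\ell(\boldsymbol\tau)+o_p(m)}J(\boldsymbol\tau)\prod_i\delta_i^{-2}Y_i.$$

If $\mathbf t$ has $k$ bad cells, all but at most $2k$ segments of $\mathbf t^*$ are segments of $\mathbf t$. All lengths lie in $[1,T]$, so $J(\mathbf t)\le T^kJ(\mathbf t^*)$. Since $Z_i(\tau_i)=0$, Lemmas 1 and 2 yield

$$e^{\ell(\mathbf t)}J(\mathbf t)\le e^{\ell(\boldsymbol\tau)+o_p(m)}J(\boldsymbol\tau)\,(Te^{-\Lambda/20})^k\prod_{i\text{ good}}e^{Z_i(t_i^*)}.$$

Fix the set of bad cells. Integrate the point of each good cell over its window, and the other $k$ points over $[0,T]$. Summing over all sets of bad cells gives

$$F(\mathcal D)\le e^{\ell(\boldsymbol\tau)+o_p(m)}J(\boldsymbol\tau)\prod_i\big(\delta_i^{-2}Y_i+T^2e^{-\Lambda/20}\big).$$

The $i$th factor is at most $\delta_i^{-2}(Y_i+\varepsilon)$ with $\varepsilon=T^3e^{-\Lambda/20}\to0$. By (3.8), both $\log F(K)$ and $\log F(\mathcal D)$ therefore equal

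$$\ell(\boldsymbol\tau)+\log J(\boldsymbol\tau)-\sum_i\log\delta_i^2+m\kappa_2+o_p(m).\tag{3.10}$$

*The prior on $\mathbf b$.* The function $q$ is decreasing, and (3.6) shows that $q((1+o(1))x_0)=q(x_0)e^{o(m)}$. By Lemma 3(ii), the set $\Theta$ contributes at most $q(x_0)F(\mathcal D)e^{o(m)}$ to $|\mathcal D|\,\mathrm{BF}$. Since the prior has mass one, the complement of $\Theta$ contributes at most $T^me^{\ell(\boldsymbol\tau)-2m\Lambda}$. This is negligible, because (3.6) and (3.10) give $\log\{q(x_0)F(\mathcal D)\}=\ell(\boldsymbol\tau)+O_p(m\log T)$.

For the lower bound, restrict (3.2) to

$$\Gamma=\{(\mathbf t,\mathbf b):\ \mathbf t\in K,\ \ell(\mathbf t,\mathbf b)\ge\ell(\mathbf t)-m\}.$$

By (3.7), $Z_i\ge-\Lambda$ on $H_i$. Lemma 1 then gives $\Gamma\subset\Theta$ with probability tending to one. Under the Gaussian density in $\mathbf b$ proportional to $e^{\ell(\mathbf t,\mathbf b)}$, the nonnegative quantity $\ell(\mathbf t)-\ell(\mathbf t,\mathbf b)$ has mean $m/2$. By Markov's inequality, $\Gamma$ retains at least half of this Gaussian mass for each $\mathbf t\in K$. Lemma 3(i) now gives $|\mathcal D|\,\mathrm{BF}\ge q(x_0)F(K)e^{-o(m)}$, with no use of IV.

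Combining the two bounds with (3.6), (3.9) and (3.10), we obtain

$$\begin{aligned}\log\mathrm{BF}={}&\ell(\hat{\boldsymbol\tau})-\frac m2-m(\kappa_1-\kappa_2)-\sum_i\log\delta_i^2-\log|\mathcal D|\\&+\log J(\boldsymbol\tau)-\Big(\frac m2+1\Big)\log\frac{x_0}m+o_p(m).\end{aligned}$$

Now $\hat{\boldsymbol\tau}\in K$ and $(\hat{\boldsymbol\tau},\hat{\boldsymbol\delta})\in\Theta$. By Lemmas 1 and 3(i), it costs $o(m)$ to replace $\delta_i$ by $\hat\delta_i$, $J(\boldsymbol\tau)$ by $J(\hat{\boldsymbol\tau})$, and $x_0$ by $\hat{\boldsymbol\delta}'A_{\hat{\boldsymbol\tau}}\hat{\boldsymbol\delta}$. The last quantity is $2\ell(\hat{\boldsymbol\tau})$ for the $g$-prior and $|\hat{\boldsymbol\delta}|^2$ for the independence prior. For the $g$-prior $x_0/m\to\infty$ by (3.5), so the positive part in $\mathrm{BIC}_1$ has no effect. This proves (3.3) and (3.4). The final assertion follows from $\log(x_0/m)=O(\log T)$. ∎

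## 4. Examples

### 4.1. Slowly increasing $m$

Under I and III, (3.9) gives $\log\{2\ell(\hat{\boldsymbol\tau})/m\}=\log T+o_p(m)$. By (3.3), $\mathrm{BIC}_1$ has error $o_p(m)$ if and only if $\log T=o(m)$.

For instance, take $m=\lfloor\log T\rfloor$ equally spaced changes with $\delta_i=(-1)^i$. Then I and IV hold. So does III, by (A.2) below, since $\|f\|^2$ is of order $T$. The omitted terms in (3.3) and (3.4) are asymptotic to $-m$ and $m/2$, so both uncorrected formulas fail.

### 4.2. One dominant jump

The independence prior can favor splitting a large jump in two, at the price of missing a small one. Take $m+1=\lfloor T/(\log T)^3\rfloor$ segments of equal length, with $\delta_1=\sqrt m$ and $\delta_i=(-1)^i$ for $i\ge2$. Then $n|\boldsymbol\delta|^2/4\le\|f\|^2\le mn+T$, so $\|f\|^2$ is of order $T$. Thus I–III hold, and $\log T=o(m)$. We show that (3.4) fails.

Restrict $\Gamma$ further by requiring $|b_m|\le2$. Under the Gaussian density used above, $b_m$ has mean $\delta_m+o(1)$ and variance $O(1/n)$. The restricted set therefore still contributes to (3.2) an amount whose logarithm is the right side of (3.4). Map this set into $\mathcal D\times\mathbb R^m$ by

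$$\tilde{\mathbf t}=\Big(t_1,\ t_1+1+\frac{t_m-\tau_m+\Lambda}T,\ t_2,\dots,t_{m-1}\Big),\qquad
\tilde{\mathbf b}=\Big(\frac{b_1}2+b_m,\ \frac{b_1}2-b_m,\ b_2,\dots,b_{m-1}\Big).$$

The map is injective, with absolute Jacobian $1/T=e^{o(m)}$.

Let $\psi=f_{\mathbf t,\mathbf b}-f$. By (A.6) and (A.7) below, $\|\psi\|^2=O(m\Lambda)$ and $|\mathbf b-\boldsymbol\delta|^2=o(m)$. Hence $|\mathbf b|^2\sim2m$ and $|\tilde{\mathbf b}|^2\sim3m/2$. By (3.6), the map multiplies the prior density by $(4/3)^{m/2}e^{o(m)}$.

The mean function changes by $\chi$, the centered version of

$$-(b_1/2-b_m)\mathbf 1_{(t_1,\tilde t_2]}-b_m\mathbf 1_{(t_m,T]}.$$

Here $\|\chi\|^2\le m/4+o(m)$, and $\int\chi\,dW=o(m)$ by (3.7).

To estimate $\int\chi\psi$ we may ignore the centering, since $\int\psi=0$. The interval $(t_m,T]$ contributes $O(\sqrt{nm\Lambda})=o(m)$. On $(\max(t_1,\tau_1),\tau_1+n/2)$ the function $\psi$ is constant, hence of size $O(\sqrt{m\Lambda/n})=o(\sqrt m)$. The rest of $(t_1,\tilde t_2]$ has length at most $\Lambda/m$, and there $\psi=O(\sqrt m)$. Thus $\int\chi\psi=o(m)$, and

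$$\ell(\tilde{\mathbf t},\tilde{\mathbf b})-\ell(\mathbf t,\mathbf b)=\int\chi\,dW-\int\chi\psi-\tfrac12\|\chi\|^2\ge-\frac m8-o(m).$$

Since $\frac12\log\frac43-\frac18>0.018$, integration over the image shows that $\log\mathrm{BF}\ge\mathrm{BIC}_2+0.018\,m$ with probability tending to one.

## 5. Discussion

The same proof covers the discrete model (1.1). Take $T$, $\boldsymbol\tau$ and $\mathbf t$ to be integer valued, and use counting measure in (3.2), in $|\mathcal D|$ and in $Y_i$. Lemmas 1–3 apply unchanged, so only (3.8) must be reconsidered.

Put $\zeta_s=\delta B_s-\delta^2|s|/2$ for $s\in\mathbb Z$ and $R=\sum_se^{\zeta_s}$. Let $R'$ be the part of this sum with $|s|\ge\Lambda/\delta^2$. Since $\mathrm Ee^{\zeta_s/2}=e^{-\delta^2|s|/8}$, we have $\mathrm E\sqrt R=O(1)$ and $\mathrm E\sqrt{R'}=o(1)$, uniformly for $|\delta|$ bounded away from $0$. Over the window, both $\max\zeta_s$ and $\log\sum e^{\zeta_s}$ lie in $[0,\log R]$, so their variances are bounded. Each differs from its unrestricted version by at most $\log(1+R')\le\sqrt{R'}$. Also $Y_i\ge\delta_i^2$, so $\varepsilon$ is harmless.

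By Chebyshev's inequality, Proposition 1 therefore holds for (1.1) with $m(\kappa_1-\kappa_2)$ replaced by $\sum_i\{\kappa_1(\delta_i)-\kappa_2(\delta_i)\}$, where

$$\kappa_1(\delta)=\mathrm E\max_s\zeta_s,\qquad\kappa_2(\delta)=\mathrm E\log(\delta^2R).$$

These are the random walk functionals anticipated by ZS.

Condition IV cannot be deleted, but we do not claim that it is the weakest possible condition. We have not considered the extensions in ZS to unknown variance or to several sequences.

## Appendix

### A.1. Derivation of (3.5)–(3.8)

If a function $\psi$ takes constant values $a$ and $a'$ on two disjoint intervals of length $h$, then over those intervals

$$\int\psi^2\ge h(a-a')^2/2.\tag{A.1}$$

Applying this to $f$ on the two sides of each $\tau_i$, with $h=n/2$, gives the inequality in (3.5). Next, $\Sigma(\boldsymbol\tau)^{-1/2}X(\boldsymbol\tau)$ is normal with identity covariance and a mean of length $\|f\|$. Hence

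$$\sqrt{2\ell(\boldsymbol\tau)}=\|f\|+O_p(\sqrt m).\tag{A.2}$$

Since $m=o(T)$ and $f$ is nonrandom, III gives $\|f\|^2=O(T)$.

For (3.6), put $a=m/x$, which is bounded. Then

$$q(x)=a^{m/2+1}\int_0^\infty g(av)(ve^{-v})^{m/2}\,dv.$$

The range $1\le v\le1+1/m$ shows that the integral is at least a constant times $e^{-m/2}/m$. It is at most $e^{1-m/2}\int g(av)ve^{-v}\,dv$. In this last integral the range $av\le1$ contributes at most $\max_{[0,1]}g$. The range $av>1$ contributes at most $\int a\,g(av)v^2e^{-v}\,dv\le1$.

For (3.7), use a grid of mesh $T^{-2}$. Each of the $O(T^6)$ intervals with endpoints on the grid has $|W(\Delta)|\le4\sqrt{|\Delta|\log T}$, except with probability at most $2T^{-8}$. By reflection, within any one grid step $W$ moves at most $4T^{-1}\sqrt{\log T}$ from its initial value, except with probability at most $4T^{-8}$. A union bound and rounding of the endpoints give (3.7).

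For (3.8), represent the rescaled $Z_i$ as $B_s-|s|/2$. The variable $G=\sup_s(B_s-|s|/4)$ has an exponential tail. For $\Lambda\ge1$ and $\varepsilon\le1$,

$$0\le\sup_{H_i}Z_i\le G,\qquad\min_{|s|\le1}B_s\le\log(Y_i+\varepsilon)\le G+\log9.$$

The summands in (3.8) thus have bounded variances. Their means tend to $\kappa_1$ and $\kappa_2$ by dominated convergence.

### A.2. Proofs of Lemmas 1–3

The log likelihood ratio of a mean function $\phi$ against the truth is

$$L(\phi)=\int(\phi-f)\,dW-\tfrac12\|\phi-f\|^2=\int\phi\,dS-\tfrac12\|\phi\|^2-\ell(\boldsymbol\tau,\boldsymbol\delta).$$

Let $\mathbf t$ be any finite set of points, and let $\phi$ take an arbitrary value $a_\Delta$ on each of its segments. Completing the square in (3.1) gives

$$\ell(\mathbf t)=c_T+L(\phi)+\sum_\Delta\frac{(S(\Delta)-a_\Delta|\Delta|)^2}{2|\Delta|},\tag{A.3}$$

where $c_T=\ell(\boldsymbol\tau,\boldsymbol\delta)-S_T^2/(2T)$ depends on neither $\mathbf t$ nor $\phi$.

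We also need one consequence of (3.7). Suppose that $\psi$ is constant on each of $N\le T$ disjoint intervals, vanishes elsewhere, and satisfies $\sup|\psi|\le\|\psi\|+O(\sqrt T)$. By Cauchy–Schwarz,

$$\int\psi\,dW\le12\sqrt{\log T}\Big(\sqrt N\|\psi\|+\frac NT\sup|\psi|\Big)=O\big(\sqrt{N\log T}\big)(\|\psi\|+1).$$

The right side is at most $\|\psi\|^2/4+O(N\log T)$, so

$$L(f+\psi)\le O(N\log T)-\|\psi\|^2/4.\tag{A.4}$$

**Proof of Lemma 1.** In (A.3), let $\phi$ equal the true level $\mu_j$ on the $j$th segment of $\mathbf t$. Then $\phi-f$ equals $-\delta_i$ on $(\tau_i,t_i]$ if $t_i>\tau_i$, equals $\delta_i$ on $(t_i,\tau_i]$ if $t_i<\tau_i$, and vanishes elsewhere. Hence $L(\phi)=\sum_iZ_i(t_i)$ exactly.

Since $|\delta_i||t_i-\tau_i|\le\Lambda/|\delta_i|=O(\Lambda)$, we have

$$S(\Delta)-\mu_j|\Delta|=W(\Delta)+O(\Lambda)\quad\text{for every interval }\Delta\subset(t_j,t_{j+1}].\tag{A.5}$$

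Take $\Delta=(t_j,t_{j+1}]$. By (3.7), $W(\Delta)=W_{\tau_{j+1}}-W_{\tau_j}+O(\Lambda)$. The variables $z_j=(W_{\tau_{j+1}}-W_{\tau_j})/\sqrt{n_j(\boldsymbol\tau)}$ are standard normal. Because $\Lambda=o(\sqrt n)$,

$$\frac{(S(\Delta)-\mu_j|\Delta|)^2}{|\Delta|}=(1+o(1))(z_j+o(1))^2=z_j^2+o(1)(1+z_j^2).$$

As $\sum_jz_j^2=O_p(m)$, the sum in (A.3) differs from its value at $\boldsymbol\tau$ by $o_p(m)$, uniformly on $K$. This proves the first assertion. By (A.5) and (3.7), the $j$th segment mean is $\mu_j+O(\sqrt{(\log T)/n}+\Lambda/n)=\mu_j+o(1)$, which proves the second. ∎

**Proof of Lemma 2.** The $k$ bad cells contain exactly $k$ points of $\mathbf t$, so at most $k/2$ of them contain two or more. Each of the others, being bad, has no point in its window. Thus at least $k/2$ windows are empty.

Let $\phi$ be the step function formed by the segment means of $\mathbf t$. Then $\ell(\mathbf t)=c_T+L(\phi)$ by (A.3). Let $U$ be the union of the bad cells, and put

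$$\psi=(\phi-f)\mathbf 1_U,\qquad\phi^*=\phi-\psi.$$

The functions $\psi$ and $\phi^*-f$ have disjoint supports, so $L(\phi)=L(f+\psi)+L(\phi^*)$. We bound the two terms in turn.

On $U$ the function $\psi$ has at most $3k$ pieces. Segments have length at least one, so (3.5) and (3.7) give $\sup|\psi|=O(\sqrt T)$. By (A.1), each empty window contributes at least $\Lambda/2$ to $\|\psi\|^2$. Hence (A.4) gives

$$L(f+\psi)\le O(k\log T)-k\Lambda/16.$$

Let $\mathbf s$ consist of $\mathbf t^*$ and the endpoints of bad cells other than $0$ and $T$. The function $\phi^*$ jumps only at points of $\mathbf s$, so $c_T+L(\phi^*)\le\ell(\mathbf s)$ by (A.3). There are at most $2k$ added endpoints, and each splits a different segment of $\mathbf t^*$ into two parts of length at least $n/3$.

Apply (A.3) to both $\mathbf s$ and $\mathbf t^*$, each time using the function equal to $\mu_j$ on the $j$th segment of $\mathbf t^*$. By (A.5) and (3.7), each new part contributes $O(\log T+\Lambda^2/n)=O(\log T)$ to the sum. Therefore

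$$c_T+L(\phi^*)\le\ell(\mathbf s)\le\ell(\mathbf t^*)+O(k\log T).$$

Adding the two bounds proves the lemma, since $\log T=o(\Lambda)$. ∎

**Proof of Lemma 3.** Let $\psi=f_{\mathbf t,\mathbf b}-f$, which has at most $2m+1$ pieces. Segments have length at least one, so $\sup|\psi|\le\|f_{\mathbf t,\mathbf b}\|+\|f\|\le\|\psi\|+O(\sqrt T)$. On $\Theta$ we have $L(f+\psi)=\ell(\mathbf t,\mathbf b)-\ell(\boldsymbol\tau,\boldsymbol\delta)\ge-2m\Lambda$. Thus (A.4) gives

$$\|\psi\|^2=O(m\Lambda).\tag{A.6}$$

By I and (3.5), this is $o(\|f\|^2)$. For the $g$-prior, $\mathbf b'A_{\mathbf t}\mathbf b=\|f+\psi\|^2$ and $x_0=\|f\|^2$, so both assertions follow.

For the independence prior, classify the cells as before, but using the wider windows $|u-\tau_i|<n/4$. In a good cell $i$, let $b_{(i)}$ be the coordinate of $\mathbf b$ attached to its single point. The function $\psi$ is constant on $(\tau_i-n/2,\tau_i-n/4)$ and on $(\tau_i+n/4,\tau_i+n/2)$, with values differing by $b_{(i)}-\delta_i$. By (A.1),

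$$\sum_{i\text{ good}}(b_{(i)}-\delta_i)^2\le8\|\psi\|^2/n=o(m)=o(|\boldsymbol\delta|^2).\tag{A.7}$$

If $\mathbf t\in K$, every cell is good, and (i) follows.

In general, the count in Lemma 2 shows that at least half of the bad cells have an empty wide window. By (A.1), each of these contributes at least $n\delta_i^2/8$ to $\|\psi\|^2$. The number of bad cells is therefore $O(m\Lambda/n)=o(m/\log T)$. By IV, the good cells carry $(1-o(1))|\boldsymbol\delta|^2$ of the sum $\sum_i\delta_i^2$. The triangle inequality and (A.7) now give $|\mathbf b|\ge(1-o(1))|\boldsymbol\delta|$, which is (ii). ∎
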